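# Self-Adjusting Bellman-Ford: Competing with the Best Vertex Order Without a Training Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of passes made by the Bellman-Ford algorithm depends on the order in which it visits the vertices. Lattanzi, Svensson and Vassilvitskii showed how to compete with the best order for a distribution of instances, after drawing $\Theta(n^5)$ samples and solving a linear program. We remove this training phase. Consider any sequence of instances with unique shortest paths, fixed in advance, on a graph with $n$ vertices and $m\ge n$ edges. Our randomized online algorithm solves them in expected time $\tilde O(m\cdot\mathrm{OPT}+mn)$, including all learning, where OPT is the total number of passes needed by the best order in hindsight. It also tracks an order that changes over time.

It follows that $\tilde O(n)$ samples suffice in the distributional setting. This bound and the term $mn$ are optimal up to polylogarithmic factors among algorithms whose relaxation sequence does not depend on the current weights. Our algorithm does not commit to a single order. We show that finding a single order with the fewest passes on average is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$.

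## 1. Introduction

Algorithms with predictions use advice, learned from past inputs, to beat their worst-case bounds. When the resource being saved is time, the cost of learning must be counted too, since advice is useful only after the savings have repaid it. Self-adjusting data structures meet this standard. A splay tree competes with the best fixed search tree on every access sequence, with its own adjustments included in the cost (Sleator & Tarjan, 1985).

We ask whether the Bellman-Ford algorithm can meet the same standard. It makes passes over the vertices, relaxing the incoming edges of each, until all distances are correct. A good order needs one pass, and a bad one needs up to $n-1$. Lattanzi et al. (2023) proposed learning the order from related instances. For any distribution of instances, they compute $O(\log n)$ orders whose alternation is within a factor $O(\log^2 n\log\log n)$ of the best order in expectation. Their procedure first solves $\Theta(n^5)$ sample instances and then rounds a linear program over the resulting paths.

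We show that learning can instead be done during use. The overhead is a polylogarithmic factor, plus a one-time cost equal to polylogarithmically many worst-case runs of Bellman-Ford.

### 1.1. Our Contributions

All results concern instances with unique shortest paths.

- We give an online algorithm for any sequence of instances fixed in advance. In expectation it makes $O(m\log^2 n)\cdot\mathrm{OPT}+\tilde O(mn)$ relaxations and takes total time $\tilde O(m\cdot\mathrm{OPT}+mn)$. The benchmark may also relocate vertices between instances, at a price of polylogarithmically many passes for a vertex of average degree (Section 3).
- We show that the best single order for the average number of passes is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$, for every fixed $\varepsilon>0$ (Section 4).
- We show that $k$ samples from a distribution reduce the additive term to $\tilde O(mn/k)$ per instance. We match this up to polylogarithmic factors for relaxation sequences that do not depend on the current weights (Appendix A).

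The main difficulty is that one instance can waste $n$ passes while a generic learner makes only constant progress on it. For example, the standard bound for exponential weights over all $n!$ orders has an additive term of $O(n^2\log n)$ passes, even ignoring computation. We need $b$ wasted passes to give nearly $b$ units of progress.

Our learner keeps a score for each pair of vertices, predicting which comes first. The scores need not be consistent with any order. We turn them into a random *sweep*, which visits each vertex a constant number of times in expectation. Whenever a sweep fails to follow a path, the failure can be traced to at most two scores. These scores are spread over many rows and columns, so one matrix update can learn from many failures at once.

### 1.2. Related Work

Three lines of work are relevant. The first concerns shortest paths. Yen (1970) and Bannister & Eppstein (2012) save constant factors by choosing the relaxation order. Eppstein (2023) shows that without information about the weights, non-adaptive sequences need $\Omega(mn/\log n)$ relaxations on some graphs.

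Algorithms based on reweighting now run in near-linear time for polynomially bounded integer weights (Bernstein et al., 2022) and in almost-linear time for real weights (Hair et al., 2026). We do not improve these worst-case bounds. Our algorithm accesses the weights only through relaxations, so it also applies to nonlinear edge functions (Section 2).

The second line is learning from repeated inputs, including self-improving algorithms (Ailon et al., 2011) and online learning of predictions (Khodak et al., 2022). Our score update is assembled from known tools. Matrix exponential updates are due to Tsuda et al. (2005), and Hazan et al. (2012) used them to predict pairwise comparisons against the best permutation. We use the rank-one formulation of Herbster et al. (2016) and the sketching method of Arora & Kale (2007). What we add is the reduction from executing entire paths to predicting pairs, in near-linear time per sweep.

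The third line is graph decomposition. Random radii were used by Bartal (1996), and in directed graphs by Bernstein et al. (2022). Overlapping directed balls appear in the covers of Chechik et al. (2020) and Haeupler et al. (2025). Bringmann et al. (2025) combine shrinking radii with increasing sampling rates. Our sweeps borrow these ideas. Unlike those constructions, ours has no triangle inequality available and must limit how often any one center is blamed for a failure.

## 2. Preliminaries

Throughout, $G=(V,E)$ is a simple directed graph with $n\ge8$ vertices and $m\ge n$ edges. The notation $\tilde O$ hides powers of $\log n$. An *instance* $I$ consists of a source $s$ and edge weights $w$. We assume that there is no negative cycle and that each reachable vertex has exactly one shortest path.

Labels start at $d_s=0$ and $d_v=\infty$ otherwise. Relaxing an edge $(u,v)$ sets $d_v\leftarrow\min\{d_v,d_u+w(u,v)\}$ and takes unit time. Let $\mathrm{passes}(\pi,I)$ be the least positive number of passes in the order $\pi$ after which all labels are correct.

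Let $P_v$ be the vertex sequence of the shortest path to $v$, with $s$ omitted. Following Lattanzi et al., $\mathrm{dist}(\pi,P)$ counts the consecutive pairs of $P$ that $\pi$ reverses.

**Lemma 2.1.** *A sequence of relaxations makes $d_v$ correct if and only if it contains the edges of the shortest path to $v$ in order. Consequently,*
$$\mathrm{passes}(\pi,I)=1+\max_v\mathrm{dist}(\pi,P_v).$$

*Proof.* Sufficiency follows by induction along the path. Conversely, every finite label is the weight of a walk whose edges were relaxed in order. Deleting its cycles leaves a path that is no heavier. If the label is correct, this is the unique shortest path. Finally, following $P_v$ requires a new pass exactly at each reversed pair. □

The same proof works if each edge applies a strictly increasing function to the label, no cycle decreases a label, and optimal paths are unique. Our upper bounds hold in that setting too.

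**Formal problem statement.** Instances $I_1,\dots,I_T$ arrive one at a time, and each must be solved before the next arrives. The benchmark is a sequence of orders $\pi_1,\dots,\pi_T$. Suppose that $\pi_{t+1}$ is obtained from $\pi_t$ by relocating the vertices of a set $M_t$, leaving the others in the same relative order. The *drift* of the benchmark is
$$D=\sum_t\sum_{v\in M_t}\Big(1+\frac{n\deg(v)}m\Big).$$
A fixed order has $D=0$. Relocating every vertex once contributes $3n$.

**Reducing the degree.** Let $d=\lceil m/n\rceil$. Form a graph $H$ by replacing each vertex $v$ with a directed path of $\lceil\mathrm{indeg}(v)/d\rceil+\lceil\mathrm{outdeg}(v)/d\rceil$ *nodes*. Attach the incoming edges of $v$ to the first $\lceil\mathrm{indeg}(v)/d\rceil$ nodes and its outgoing edges to the rest, at most $d$ to each. The node set $X$ has size $N\in[n,4n]$, and all degrees are at most $d+2$.

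*Scanning* a node means relaxing the edges of $G$ that enter it. Each shortest path *lifts* to a path of $H$, from the node its first edge enters to the node its last edge enters. The lifted paths of an instance form a forest. If the lifted path to $v$ is a subsequence of the scanned nodes, then $d_v$ is correct.

An order on $V$ lifts by listing the nodes of each vertex consecutively. This preserves $\mathrm{dist}$, and a benchmark with drift $D$ relocates at most $2D$ nodes in total.

## 3. A Self-Adjusting Algorithm

This section proves our main result.

**Theorem 3.1.** *There is a randomized online algorithm that always returns correct distances and has the following guarantee. Let $I_1,\dots,I_T$ be instances with unique shortest paths, fixed independently of its random choices. Let $\pi_1,\dots,\pi_T$ be any orders with drift $D$, and put $C=\sum_t\mathrm{passes}(\pi_t,I_t)$. Then the expected number of relaxations is*
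$$O\big(mC\log^2n+m(n+D)\log^{14}n\big),$$
*and the expected total time, including learning, is $\tilde O(m(C+n+D))$. The sequence of edges relaxed on $I_t$ depends on $I_t$ only through the point at which it stops.*

Section 3.1 constructs sweeps from scores, Section 3.2 updates the scores, and Section 3.3 combines the two.

### 3.1. From scores to sweeps

Suppose we have a real score $y(z,x)$ for each ordered pair of distinct nodes, computable in polylogarithmic time. Ideally it equals $1$ if $x$ belongs after $z$, and $-1$ otherwise. Nothing in this subsection assumes that it does. Set
$$L=\lceil\log_2N\rceil,\quad S=\Big\lceil\frac L{\log_2L}\Big\rceil,\quad \omega=\lceil7L\ln L\rceil+1,\quad \rho=S\omega,$$
$$\delta=\frac1{\rho+1},\quad \tau_i=1-i\delta,\quad \Lambda=2L^2,\quad \beta=1-\frac1L.$$
Thus $L\ge3$, $S\le L$, $L^S\ge N$ and $1/\delta=O(\log^2n)$.

For a set $R\subseteq X$, a *pivot* $z\in R$ and $0\le i\le\rho$, define two balls.

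- $B_i^+(z)$ contains the nodes reachable from $z$ by a path in $H[R]$ whose nodes $x\ne z$ all satisfy $y(z,x)\ge\tau_i$.
- $B_i^-(z)$ contains the nodes that reach $z$ by a path in $H[R]$ whose nodes $x\ne z$ all satisfy $-y(z,x)\ge\tau_i$.

Balls grow with $i$ and can only shrink when $R$ shrinks. Since $\tau_\rho>0$, the two balls intersect only in $z$.

Algorithm 1 repeatedly *carves* out a ball $B_i$ and recurses on the slightly larger ball $B_{i+1}$. A pivot is allowed a large ball only with small probability. A *sweep* is the output of $\mathrm{Sweep}(X)$.

**Algorithm 1** $\mathrm{Sweep}(U)$

1. If $|U|=1$, return its node. Otherwise let $R=U$, let *front* and *back* be empty words, and put $c_\ell=\frac34|U|L^{-\ell}$.
2. While $R\ne\emptyset$, run a *phase* consisting of *stages* $\ell=0,\dots,S-1$. In stage $\ell$, each pair $(z,\chi)\in U\times\{+,-\}$ has one turn. If $z\in R$, the turn is *activated* with probability $\min\{1,\Lambda/c_\ell\}$, and then:
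   - (a) Explore $B^\chi_{\rho-\ell\omega}(z)$. End the turn as soon as more than $c_\ell$ nodes are found.
   - (b) Draw an integer $J\ge0$ with $\Pr[J\ge j]=\beta^{(\ell+1)j}$. Set $i=\rho-(\ell+1)\omega+\min\{J,\omega-1\}$.
   - (c) Compute $\mathrm{Sweep}(B^\chi_{i+1}(z))$. Prepend it to *back* if $\chi=+$, and append it to *front* otherwise.
   - (d) Remove $B_i^\chi(z)$ from $R$.
3. Return *front* followed by *back*.

Each recursive call has at most $\frac34|U|$ nodes, so the depth is $O(L)$. Every removed node enters a recursive call, so every node of $U$ appears in the output.

**Lemma 3.2.** *Each call runs at most $2L$ phases in expectation.*

*Proof.* Suppose a phase starts with $r$ nodes in $R$. For each $z\in R$, fix a direction in which its ball of index $\rho$ has size at most $(|U|+1)/2\le c_0$. Consider only these directions.

Call $z$ *eligible* for stage $\ell$ if, at the start of that stage, $z\in R$ and $|B_{\rho-\ell\omega}(z)|\le c_\ell$. Apply this definition also to $\ell=S$ at the end of the phase. All nodes of $R$ are eligible for stage $0$. None is eligible for stage $S$, since $c_S<1$. So every survivor of the phase loses eligibility in some stage while remaining in $R$.

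Fix a stage $\ell$ and a node $x\in R$. Consider the turns of eligible pivots whose *inner ball* $B_{\rho-(\ell+1)\omega}$ contains $x$ at the time of the turn. Activating any such turn removes $x$. Hence the expected number of these turns that are not activated is at most $c_\ell/\Lambda$.

A pivot that loses eligibility and remains in $R$ was not activated. Its inner ball has more than $c_\ell/L$ nodes at the end of the stage, and so also at its turn. Summing over $x$, the expected number of such pivots is at most
$$\frac{rc_\ell/\Lambda}{c_\ell/L}=\frac r{2L}.$$
Over $S\le L$ stages, at most $r/2$ nodes survive in expectation. The expected number of phases is therefore at most $\sum_{j\ge0}\min\{1,N2^{-j}\}\le L+2\le2L$. □

**Lemma 3.3.** *Each node appears $O(1)$ times in a sweep, in expectation. Executing a sweep therefore takes $O(m)$ expected relaxations.*

*Proof.* Define $\kappa$ by $(3/4)^\kappa=\beta^2$. Then $\kappa=O(1/L)$ and $N^\kappa=O(1)$. We show by induction that a node $x\in U$ appears at most $|U|^\kappa$ times in $\mathrm{Sweep}(U)$, in expectation. This is clear for $|U|=1$.

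Consider a carve in stage $\ell$, just before $J$ is drawn. Let $a=\Pr[x\in B_i]$ and $a'=\Pr[x\in B_{i+1}]$. Then
$$a'\le\beta^{-(\ell+1)}a+\beta^{(\ell+1)(\omega-1)}.\tag{1}$$
To check this, let $j\in\{0,\dots,\omega\}$ be least with $x\in B_{\rho-(\ell+1)\omega+j}$. If there is no such $j$, then $a'=0$. If $j=0$, then $a=a'=1$. If $0<j<\omega$, then $a'$ equals the first term. If $j=\omega$, it equals the second.

The recursive call has at most $(3/4)^{\ell+1}|U|$ nodes. If it contains $x$, it contributes at most $\beta^{2(\ell+1)}|U|^\kappa$ expected occurrences. By (1) and $\beta^{\omega-1}\le L^{-7}$, the carve contributes at most
$$\big(\beta a+L^{-7(\ell+1)}\big)|U|^\kappa.$$

The values $a$ over all carves have expected sum $1$, because $x$ is removed exactly once. By Lemma 3.2, the expected number of carves in stage $\ell$, over all phases, is at most $2L\cdot2|U|\Lambda/c_\ell\le11L^{\ell+3}$. The total is thus at most
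$$\Big(\beta+11\sum_{\ell\ge0}L^{-4-6\ell}\Big)|U|^\kappa\le(\beta+12L^{-4})|U|^\kappa\le|U|^\kappa.\qquad\square$$

We next describe what can be learned when a sweep misses a path.

**Definition 3.4.** A *witness* for a path $Q$ of $H$ is a tuple $(z,\chi,i,u,v)$, where $z\in X$, $0\le i<\rho$, and $u,v$ are distinct nodes of $Q$, such that:

- $u$ precedes $v$ on $Q$ if $\chi=+$, and follows $v$ if $\chi=-$;
- $u=z$ or $\chi\,y(z,u)\ge\tau_i$;
- $v\ne z$ and $\chi\,y(z,v)<\tau_{i+1}$.

Ideal scores for an order that agrees with $Q$ admit no witness.

**Lemma 3.5.** *A sweep can be sampled in expected time $\tilde O(m)$. Given a path $Q$, the sampling procedure can also output at most one witness for $Q$ within this time, and it outputs one whenever $Q$ is not a subsequence of the sweep. Moreover, there are numbers $\lambda(z,u)\ge0$, independent of $Q$, such that*
$$\Pr[\text{the witness has pivot }z]\le\sum_{u\in Q}\lambda(z,u),\qquad \sum_{u\in X}\lambda(z,u)\le\Gamma,$$
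*where $\Gamma\ge1$ is an absolute constant times $L^5$.*

*Proof.* A turn explores at most $\Lambda+1$ nodes in expectation. Every call containing $z$ leads to an occurrence of $z$, so Lemma 3.3 and the depth bound show that $z$ belongs to $O(L)$ calls in expectation. In each, it has $O(L^2)$ expected turns by Lemma 3.2. Hence the expected number of nodes explored from $z$ is $O(L^5)$.

Let $\lambda(z,u)$ be the probability that $u$ lies in some ball carved at pivot $z$. The bound on $\sum_u\lambda(z,u)$ follows. Exploring a node takes $\tilde O(d)$ time, so the expected total time is $\tilde O(Nd)=\tilde O(m)$.

To find a witness, we trace $Q$ through the recursion. Each current set $R$ holds disjoint subpaths of $Q$ contained in it, called *fragments*. Initially $X$ holds $Q$. Consider a carve with $\chi=+$. For each fragment meeting $B_i^+(z)$, let $u$ be its first node in that ball.

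- If the suffix starting at $u$ lies in $B^+_{i+1}(z)$, pass that suffix to the recursive call. The prefix stays in $R\setminus B_i^+(z)$, whose word precedes the word of the call.
- Otherwise, let $v$ be the first node of the suffix outside $B^+_{i+1}(z)$. It lies in $R$ and its predecessor lies in the ball, so $v\ne z$ and $y(z,v)<\tau_{i+1}$. Output $(z,+,i,u,v)$ and stop tracing.

For $\chi=-$, reverse all directions. If no witness is found, induction shows that every fragment is a subsequence of the word of the set holding it. In particular, $Q$ is a subsequence of the sweep.

Tracing takes $\tilde O(|B_{i+1}|)$ time per carve. Any witness with pivot $z$ has its node $u\in Q$ in a ball carved at $z$, so a union bound proves the remaining inequality. □

### 3.2. Learning the scores

The learner receives witnesses in *batches*. In each bat, the pivots are distinct, and each node occurs as $u$ or $v$ in at most two witnesses. Set
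$$h=L+1,\qquad \eta=\frac\delta{32h},\qquad \Delta=\Big\lceil\frac{1536\,h^2\ln(4N)}{\delta^2}\Big\rceil,\qquad p=\frac1{4\Gamma}.$$

**State.** Time is divided into *epochs*. An epoch has $2N$ *names*, of which $N$ are initially assigned to the nodes. Each name $a$ has two coordinate vectors $e_a,e'_a$ in $\mathbb R^{4N}$. The learner keeps a symmetric $4N\times4N$ matrix $\Theta$, initially zero. If $z$ and $x$ currently have names $a$ and $b$, put
$$\xi_{zx}=\frac{e_a+e'_b}{\sqrt2},\qquad q(z,x)=\xi_{zx}^\top e^\Theta\xi_{zx}.$$
The scores are $y(z,x)=h(\hat q(z,x)-1)$, where $\hat q$ is an estimate of $q$. Call the estimate *accurate* if $(1-\eta)\hat q\le q\le(1+\eta)\hat q$ for all pairs.

**Update.** For each witness $(z,\chi,i,u,v)$ of a batch, add $\eta\chi\,\xi_{zv}\xi_{zv}^\top$ to $\Theta$. If $u\ne z$, also subtract $\eta\chi\,\xi_{zu}\xi_{zu}^\top$.

After the batch, *retire* every current name that has occurred in at least $\Delta$ witnesses, and give its node an unused name. If too few names remain, the epoch is *complete* and a new one begins. Retirement keeps $\Theta$ sparse, and later lets us follow a drifting order.

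A name occurs in at most three witnesses per batch, and so in at most $2\Delta$ overall. Each witness involves two or three names. Thus every epoch has at most $2N\Delta$ witnesses, and a complete epoch has at least $N\Delta/3$.

**Computing the estimates.** Each row of $\Theta$ has $O(\Delta)$ nonzero entries, and $\|\Theta\|\le4\eta\Delta$. A Taylor polynomial $g$ of polylogarithmic degree therefore approximates $e^{x/2}$ on its spectrum with relative error $\eta/100$.

Let $Z$ be a normalized random sign matrix with $O(\eta^{-2}\log n)$ rows. Compute $Zg(\Theta)$ in time $\tilde O(N)$, and set $\hat q(z,x)=\|Zg(\Theta)\xi_{zx}\|^2$. Each score is then available in polylogarithmic time. By the Johnson-Lindenstrauss lemma for sign matrices (Achlioptas, 2003), the estimate is accurate except with probability at most $p/(N\Delta)$.

Given a total order on the names of an epoch, call a witness an *error* if this order arranges the names of $u$ and $v$ opposite to their order on the path.

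**Lemma 3.6.** *Consider an epoch in which all estimates are accurate, and any total order on its names. If the epoch has $W$ witnesses, of which $F$ are errors, then*
$$W\le N\Delta/6+4F/\delta.$$
*If the epoch is complete, then $W\le8F/\delta$.*

*Proof.* We first represent the order by a matrix. Place the names in order at leaves of a complete binary tree of depth $h$, and use the non-root vertices of the tree as coordinates. Let $\mathbf v_b$ be the indicator of the path from the root to $b$. Let $\mathbf u_a$ be supported on the siblings of the vertices on the path to $a$, with value $1$ at right siblings and $-1$ at left siblings.

All these vectors have squared norm $h$. For $a\ne b$, the product $\langle\mathbf u_a,\mathbf v_b\rangle$ is $1$ if $b$ follows $a$, and $-1$ otherwise. Write $y^*(z,x)$ for this sign when $a,b$ are the names of $z,x$. Let $Y$ be the Gram matrix of the vectors divided by $h$, with $\mathbf u_a,\mathbf v_a$ indexed by $e_a,e'_a$. Then
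$$Y\succeq0,\qquad \operatorname{tr}Y=4N,\qquad \xi_{zx}^\top Y\xi_{zx}=1+y^*(z,x)/h.$$

Consider the potential $\Phi=\operatorname{tr}e^\Theta-\operatorname{tr}(Y\Theta)$, which starts at $4N$. If $\theta$ is the largest eigenvalue of $\Theta$, then
$$\Phi\ge e^\theta-4N\theta\ge4N-4N\ln(4N).\tag{2}$$

A batch adds $\eta A$ to $\Theta$, where $A=\sum_j\sigma_j\xi_j\xi_j^\top$ and $\sigma_j=\pm1$. Let $\Xi$ have columns $\xi_j$. Each coordinate is used by at most two columns, so $\|\Xi^\top\Xi\|=\|\Xi\Xi^\top\|\le2$. Hence $\|A\|\le2$ and $A^2\preceq2\Xi\Xi^\top$.

We use the Golden-Thompson inequality $\operatorname{tr}e^{\Theta+\eta A}\le\operatorname{tr}(e^\Theta e^{\eta A})$ and the bound $e^{\eta A}\preceq I+\eta A+\eta^2A^2$. They show that $\Phi$ increases by at most
$$\sum_j\Big[(\sigma_j\eta+2\eta^2)q_j-\sigma_j\eta\big(1+y_j^*/h\big)\Big].\tag{3}$$

For each witness, assign the threshold $t_j=\chi\tau_{i+1}$ to the pair $(z,v)$, and $t_j=\chi\tau_i$ to the pair $(z,u)$ if present. Definition 3.4 and accuracy give
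$$q_j\le(1+\eta)(1+t_j/h)\ \text{ if }\sigma_j=1,\qquad q_j\ge(1-\eta)(1+t_j/h)\ \text{ if }\sigma_j=-1.$$
Since $|t_j|\le1$, the $j$th term of (3) is at most $\frac\eta h\sigma_j(t_j-y_j^*)+8\eta^2$ in both cases.

For one witness, the sum of $\sigma_j(t_j-y_j^*)$ is at most
$$-\delta+\chi\big(y^*(z,u)-y^*(z,v)\big)\ \text{ if }u\ne z,\qquad -\delta+1-\chi y^*(z,v)\ \text{ if }u=z.$$
Each expression is at most $-\delta+2$, and at most $-\delta$ unless the witness is an error. As $16\eta^2=\eta\delta/(2h)$, the total increase of $\Phi$ is at most $\frac\eta h(2F-\delta W/2)$. By (2),
$$W\le\frac{256Nh^2\ln(4N)}{\delta^2}+\frac{4F}\delta\le\frac{N\Delta}6+\frac{4F}\delta.$$
In a complete epoch, $N\Delta/6\le W/2$, which gives the second claim. □

### 3.3. The running time of Bellman-Ford

It remains to show that an expensive instance produces a large batch.

**Algorithm 2** Solving one instance and adjusting

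1. Compute fresh estimates $\hat q$, and hence scores $y$.
2. Execute independent sweeps until one changes no label. Output the labels, and read the shortest path tree from the parent pointers.
3. Sample $\lceil40\ln N\rceil$ further sweeps, without executing them. Let $\hat f(Q)$ be the fraction that do not contain $Q$ as a subsequence.
4. Cut each lifted shortest path greedily, from its start, into maximal *pieces* $Q$ with $\hat f(Q)\le1/2$. Choose a path with the largest number $b$ of pieces. Form $Q_1,\dots,Q_{b-1}$ by extending each of its first $b-1$ pieces by the next node.
5. Select each $Q_j$ independently with probability $p$. For each selected path, apply Lemma 3.5 with a fresh sweep.
6. Keep one witness for each pivot that occurs, and give this batch to the learner.

If the tree has no edges, take $b=1$. Every sweep relaxes every edge, so Step 2 returns correct labels after at most $n$ sweeps.

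The paths $Q_j$ are edge-disjoint, and a node belongs to at most two of them. Step 6 therefore produces a valid batch. Step 4 takes one traversal of the lifted forest, maintaining the leftmost embedding of the current piece in each sampled sweep.

**Lemma 3.7.** *Fix an instance and any scores. If Algorithm 2 executes $K$ sweeps and produces a batch of size $W$, then*
$$\mathbb E[K]\le\frac{64}p\,\mathbb E[W]+O(\log n),\qquad \mathbb E[b]\le\frac8p\,\mathbb E[W]+2.$$

*Proof.* Let $f(Q)$ be the probability that a sweep does not contain $Q$. Let $\mathcal A$ be the event that $|\hat f(Q)-f(Q)|\le1/4$ for all of the at most $N^2$ directed paths in the lifted forest. Hoeffding's inequality gives $\Pr[\mathcal A]\ge1-N^{-2}$.

The forest is determined by the instance, so Steps 2 and 3 are independent. Condition on an outcome of Step 3 in $\mathcal A$.

For any lifted path, each executed sweep contains its next unfinished piece with probability at least $1/4$. After $r=8b+\lceil96\ln N\rceil$ sweeps, the path is unfinished with probability at most $e^{-r/32}\le N^{-3}$, by a Chernoff bound. A union bound over the paths, together with $K\le n$, shows that the conditional expectation of $K$ is at most $8(b-1)+O(\log n)$.

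Each $Q_j$ has $\hat f(Q_j)>1/2$, and hence $f(Q_j)\ge1/4$. Let $a_{jz}$ be the probability that $Q_j$, if selected, yields a witness with pivot $z$. Lemma 3.5 gives
$$\sum_za_{jz}\ge\frac14,\qquad \sum_ja_{jz}\le2\Gamma.$$
Given that $Q_j$ yields a witness with pivot $z$, another path does so with probability at most $2p\Gamma=1/2$. The conditional expectation of $W$ is therefore at least $p(b-1)/8$.

Now average over Step 3. The complement of $\mathcal A$ contributes at most $1/N$ to each of $\mathbb E[K]$ and $\mathbb E[b]$. □

*Proof of Theorem 3.1.* We use the benchmark to order the names, and then bound the errors.

Keep a list of *markers*, initially one for each node in the lifted order $\pi_1$. Whenever nodes are relocated, insert new markers for them consistently with the new order, leaving the old markers in place. In the final list, the markers current at any time $t$ are ordered according to $\pi_t$.

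Attach each name to the marker its node has on the first instance for which the name is current. Order names by their markers, placing ties and unused names arbitrarily. Call a name *stale* once its node has subsequently been relocated. An error on instance $t$ arises in one of two ways.

- The name of $u$ or $v$ is stale. At most $2D$ names become stale, so this accounts for at most $4\Delta D$ errors overall.
- The order $\pi_t$ reverses $u$ and $v$. Then it reverses an edge of the corresponding $Q_j$. At most $\mathrm{passes}(\pi_t,I_t)$ of these edge-disjoint paths contain such an edge, and each is selected with probability $p$.

The expected number of errors is thus at most $pC+4\Delta D$.

Epochs containing an inaccurate estimate have at most $T\cdot\frac p{N\Delta}\cdot2N\Delta=2pT$ witnesses in expectation. Apply Lemma 3.6 to the other epochs, of which at most one is incomplete. Writing $W_t$ for the size of batch $t$,
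$$\sum_t\mathbb E[W_t]\le\frac{N\Delta}6+\frac8\delta(pC+4\Delta D)+2pT.$$
We have $T\le C$, $1/\delta=O(\log^2n)$, $1/p=O(\log^5n)$ and $\Delta=O(\log^7n)$. Lemma 3.7 now gives
$$\sum_t\mathbb E[K_t+b_t]=O\big(C\log^2n+(n+D)\log^{14}n\big).\tag{4}$$

Given the scores, $K_t$ is a stopping time for independent, identically distributed sweeps. By Wald's identity and Lemmas 3.3 and 3.5, Step 2 uses $O(m)\mathbb E[K_t]$ relaxations and $\tilde O(m)\mathbb E[K_t]$ time in expectation. The other steps make no relaxations and take expected time $\tilde O(m)\mathbb E[b_t]$. Both bounds follow from (4). Finally, the sweeps executed on $I_t$ are generated without reference to $I_t$. □

## 4. Hardness of Approximation

Our sweeps repeat vertices and vary from one pass to the next. Lattanzi et al. likewise alternate between several orders in their distributional result. One might hope to get a comparable guarantee from a single order, used in every pass. This is impossible unless P = NP.

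**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$. Given a graph and a list of instances with unique shortest paths and weights in $\{0,1,2\}$, it is NP-hard to find an order whose average number of passes is within a factor $2^{\log^{1-\varepsilon}n}$ of the minimum.*

The reduction is from Label Cut. Its input is an undirected multigraph with two terminals and a label on each edge. The goal is to choose the fewest labels whose edges separate the terminals. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}\ell}$ on inputs of length $\ell$ (Zhang et al., 2011, building on Dinur & Safra, 2004).

Each label becomes one instance, which is slow if any edge with that label is cut. The details are in Appendix B.

## 5. Conclusion

When shortest paths are unique, Bellman-Ford can adjust itself to a sequence of instances and stay within polylogarithmic factors of the best vertex order, with learning time included and an additive cost of $\tilde O(mn)$. Our logarithmic factors are large, and we make no claim about practical performance. Reducing them is a natural next step. It would also be interesting to handle instances with many shortest paths, where the benchmark may use a path that the learner never observes.

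## A. Stochastic Version

Let $\mathcal D$ be a distribution over instances on $G$ with unique shortest paths. Write $\mathrm{opt}=\min_\pi\mathbb E_{I\sim\mathcal D}[\mathrm{passes}(\pi,I)]$.

### A.1. Sample Complexity

**Theorem A.1.** *From $k$ independent samples, one can compute scores in expected time $\tilde O(m(k\cdot\mathrm{opt}+n))$ such that executing independent sweeps solves a fresh instance with*
$$O\Big(m\log^2n\cdot\mathrm{opt}+\frac{mn\log^{14}n}k\Big)$$
*relaxations, in expectation over the samples, the instance and the algorithm. In particular, $\tilde O(n)$ samples give an $O(\log^2n)$ approximation.*

*Proof.* Run Algorithm 2 on the samples, and output the scores used for a uniformly random one of them. The scores used for sample $t$ are independent of that sample. The expected cost on a fresh instance therefore equals the expected average cost on the samples. Apply Theorem 3.1 with every $\pi_t$ equal to an optimal order for $\mathcal D$, and take expectations. □

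### A.2. A Lower Bound

We first record a construction that is also used in Appendix B. Suppose the source has an edge to every other vertex, and take any vertex-disjoint paths avoiding it. To *realize* these paths, give weight $0$ to their edges and to the source edges entering their first vertices. Give weight $1$ to the remaining source edges and weight $2$ to all other edges.

Shortest paths are then unique. By Lemma 2.1, the number of passes is one plus the largest value of $\mathrm{dist}$ on the given paths.

**Theorem A.2.** *For every $k\ge1$ and even $r\ge4$, there is a graph with $n=2kr+1$ and $m=2kr^2$ with the following property. Suppose a learner sees $k$ samples and chooses a possibly random relaxation sequence without seeing the test weights. Then on some distribution with $\mathrm{opt}=1$, it needs $\Omega(mn/k)$ expected relaxations to make all labels correct.*

*Proof.* Take $2k$ disjoint complete digraphs on $r$ vertices, called blocks, and a source with an edge to every vertex in them. In each block, choose a uniformly random Hamiltonian path. The distribution picks a uniform block and realizes its path. Concatenating the paths gives an order that always needs one pass.

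Fix the samples and the learner's random choices. At least $k$ blocks are unseen, and their paths remain uniform. Among the first $kr^3/200$ relaxations, at least $k/2$ unseen blocks receive at most $r^3/100$ each.

Consider such a block. Its Hamiltonian path is determined by its $r/2$ odd-numbered edges, taken in order. The probability that these edges occur as a subsequence is at most
$$\frac1{r!}\binom{\lfloor r^3/100\rfloor}{r/2}\le\Big(\frac{2e^3}{100}\Big)^{r/2}\le\frac12.$$
So the test instance is still unsolved with probability at least $1/8$. The expected cost is $\Omega(kr^3)=\Omega(mn/k)$, and some choice of the paths attains this average. □

Thus a polylogarithmic approximation by such sequences requires $n/\mathrm{polylog}(n)$ samples in general. Taking $k=1$ also shows that the additive term of Theorem 3.1 cannot be replaced by $o(mn)$ for such sequences, in agreement with Eppstein (2023).

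## B. Proof of Theorem 4.1

Take a Label Cut instance with $\nu$ vertices, labels $1,\dots,c$ and terminals $a,b$. We may assume that there are no loops and that the terminals are connected. Put $F=c+1$.

Create a timeline of $\nu$ *periods*. Each period has, for every edge of the Label Cut instance, a separate *slot* of $2F+1$ consecutive times. Our graph has a vertex $(j,x,t)$ for every copy $j\in\{1,\dots,\nu Fc\}$, original vertex $x$ and time $t$. The *row* of $x$ in copy $j$ lists the vertices $(j,x,\cdot)$ in time order. We realize the following families of vertex-disjoint paths.

- Instance $0$ has one path for each $x\notin\{a,b\}$, traversing its rows in copy order. One further path traverses the row of $a$ and then the row of $b$ in copy $1$, then does the same in copy $2$, and so on.
- Instance $\ell\ge1$ has a *zigzag* for each copy, period and edge $xx'$ with label $\ell$. The zigzag visits the times of that edge's slot in order, alternating between the rows of $x$ and $x'$.

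The graph consists of these paths and a source with an edge to every other vertex. Its size is polynomial. For an order $\pi$, let $\mathrm{cost}(\pi)$ be the sum of the passes over all $F$ instances.

Suppose first that $r\ge1$ labels separate the terminals. Let $A$ be the component of $a$ after their edges are removed. Order our vertices by copy. Within a copy, put the rows of $A$ before the others, and order each of these two groups by time.

This order reverses no edge of instance $0$. A zigzag has $F$ reversed edges if its original edge crosses the cut, and none otherwise. Hence $\mathrm{cost}(\pi)\le F+Fr\le2Fr$.

Conversely, given any order $\pi$, we find a label cut of size at most $\mathrm{cost}(\pi)/F$. If $\mathrm{cost}(\pi)\ge Fc$, take all labels. Otherwise, the paths of instance $0$ have fewer than $\nu Fc$ reversed edges in total, so some copy contains none. In that copy every row is increasing in $\pi$, and the row of $a$ precedes the row of $b$.

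Call a vertex of this copy *high* if it comes after the entire row of $a$, and *low* otherwise. Each row changes from low to high at most once, and the rows of $a$ and $b$ never change. So in one of the $\nu$ periods, every row is entirely low or entirely high. This defines a cut separating $a$ from $b$.

For each edge crossing this cut, its zigzag in that period goes from high to low $F$ times. Its label therefore contributes at least $F$ to $\mathrm{cost}(\pi)$, and the cut uses at most $\mathrm{cost}(\pi)/F$ labels.

An $\alpha$-approximate order thus yields a $2\alpha$-approximate label cut in polynomial time. Since $n$ is polynomial in the input length, the hardness of Label Cut with parameter $\varepsilon/2$ proves the theorem. □
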